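# Exact Asymptotics for Factorisable Quantile Regression with Many Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the limit of nuclear norm penalized multivariate quantile regression when the numbers of observations, covariates, responses and factors all grow proportionally. The design and the coefficient matrices are independent and random, built from matrices that have i.i.d. entries or are orthogonally invariant. The law of a response may depend nonlinearly on finitely many observed or latent indices; it must have finite variance, no atoms and full support. The estimator has a common intercept and is neither smoothed nor ridge penalized.

Above an explicit penalty level the fit is asymptotically constant. Below it, the fit is described by a penalized least squares regression with Gaussian noise, whose parameters are the unique solution of finitely many scalar equations. This gives the joint limit law of responses and fitted quantiles, at one or two fixed levels, for all aspect ratios. For well-conditioned invariant designs with proportionally fewer covariates than observations, it also gives the Frobenius and nuclear errors. In that setting the two tails are not separated: an invariant coefficient matrix that raises only the upper tail enters every nontrivial fit of the lower tail.

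**Keywords:** Multivariate quantile regression, nuclear norm, proportional asymptotics, graph matrices, value-at-risk.

**JEL:** C21, C38, C55.

## 1. Introduction

A risk manager who follows hundreds of assets needs hundreds of conditional tail quantiles from a short sample. Chao, Härdle and Yuan (2015) estimate them jointly, by adding a nuclear norm penalty to the check loss, and read tail factors from the fitted coefficient matrix. A user of this method needs to know how accurate the fitted quantiles are, and whether the factors found at a given level belong to that level.

Oracle inequalities address both questions when the problem has few degrees of freedom. With $n$ observations, $p$ covariates, $m$ responses and rank $r$, they bound the squared prediction error by a multiple of $r(p+m)/(nm)$. In the largest model simulated by Chao, Härdle and Yuan, $n=p=m=500$ and $r=125$, so this ratio is $1/2$. In such a regime the error does not vanish, and a bound with unspecified constants answers neither question.

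This paper gives the exact limit in that regime. We assume random designs and coefficients of i.i.d. or invariant type, and atomless responses with finite variance and full support (Assumptions 2.1–2.3). The contributions are as follows.

1. Below an explicit penalty level, the estimator is matched with a penalized Gaussian least squares problem through a finite system of equations, which has exactly one solution. This determines the limit law of the fitted quantiles and the fraction of observations fitted exactly (Theorem 4.1). Heteroskedasticity, misspecification and dependence through latent indices are allowed.
2. For well-conditioned invariant designs with $\lim p/n<1$, the two problems have the same limiting coefficient errors (Theorem 4.2). For standard Gaussian designs without latent indices, we obtain the out-of-sample violation rate (Corollary 5.1).
3. The joint limit at two levels, and hence that of the estimated $\tau$-range, is given by two further equations (Theorem 5.1).
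4. In the setting of Theorem 4.2, every nontrivial fit is positively correlated with each observed index that has invariant coefficients and moves some part of the distribution monotonically upwards (Theorem 5.2). This holds even when the quantile being estimated is exactly linear and does not involve that index.

### 1.1. Related work

Error bounds for this estimator are given by Chao, Härdle and Yuan (2015, 2021). Chen, Dolado and Gonzalo (2021) and Belloni et al. (2023) study related quantile factor models. All of these concern regimes in which consistent estimation is possible.

Exact limits for a single response are due to El Karoui et al. (2013), Donoho and Montanari (2016) and Thrampoulidis, Abbasi and Hassibi (2018). Also for a single response, Bai et al. (2021) study the coverage of quantile regression, and Zhou, Venkataramanan and Zou (2026) find that heteroskedasticity displaces the Huber estimator in a systematic direction. The latter effect is the closest precedent for Theorem 5.2. Loureiro et al. (2021) allow a fixed number of outputs. Their order parameters are matrices of that size, so they give no finite description when $m$ grows like $n$. Donoho and Gavish (2014) treat proportional rank with squared loss and identity design, where the estimator is explicit.

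The difficulty here is that the loss acts on entries, the penalty acts on singular values, and all responses share one design. McCoy and Tropp (2014) avoid a similar difficulty by inserting a random rotation of the whole matrix space. Our equations resemble those of vector approximate message passing for rotated models (Rangan, Schniter and Fletcher, 2019; Gerbelot, Abbara and Krzakala, 2023), although no such rotation is present.

Our tool is the graph matrices of Ahn, Medarametla and Potechin (2016); see Gorini et al. (2026) for diagram expansions of iterative algorithms. Speicher and Wendel (2024) prove a Gaussian equivalence for one entrywise nonlinearity applied to invariant matrices. Potechin and Xu (2026) use free independence of a family of graph matrices in their analysis of the Lovász number of a random graph. Lemma 3.1 develops ideas from these works, and the comparison in Lemma 4.1 is in the spirit of Gordon (1988). To reach the exact minimizer without strong convexity, we use a feature of the check loss: each fitted value equals its own response, clamped to an interval determined by the other data.

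### 1.2. Organization of the paper

Section 2 gives the model and the state equations. Section 3 constructs a limiting convex problem. Section 4 solves it and proves the main theorems. Section 5 treats value-at-risk, $\tau$-ranges and tail factors. The lemmas of Section 3 are proved in the Supplement.

### 1.3. Notations

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

For $n\times m$ matrices, $\langle A,B\rangle=(nm)^{-1}\operatorname{tr}(A^\top B)$, $\|A\|_2^2=\langle A,A\rangle$, and $\|A\|_1$ is the mean absolute entry. For $p\times m$ matrices, $(S,S')=m^{-1}\operatorname{tr}(S^\top S')$, $|S|_2^2=(S,S)$ and $|S|_*=m^{-1}\|S\|_*$. These symbols also denote their limits. A matrix and the scalar variable describing its entries share a letter.

Soft thresholding of singular values at $t$ is $\mathsf T_t$. For fixed $\tau\in(0,1)$, put $\tau_0=\tau\wedge(1-\tau)$, $\psi_0(t)=\tau-\mathbf 1(t\le0)$ and $\rho(t)=t\psi_0(t)$. For $\kappa>0$, $\psi_\kappa(t)$ is $t/\kappa$ clamped to $[\tau-1,\tau]$.

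Limits of random quantities are in probability, and "whp" means with probability tending to one. Wasserstein distances are $\mathsf W_1$ and $\mathsf W_2$.

## 2. Factorisable quantile regression with many factors

Let $n\to\infty$, with every other matrix dimension divided by $n$ converging in $(0,\infty)$. For fixed $\lambda>0$, let $(\hat b,\hat\Gamma)$ minimize
$$
L(b,S)=\frac1{nm}\sum_{i,j}\rho\big(Y_{ij}-b-X_i^\top S_{*j}\big)+\frac\lambda m\|S\|_*. \tag{2.1}
$$
Among several minimizers, take the one with the least $b^2+\|S\|_F^2$. This is the estimator of Chao, Härdle and Yuan (2015) with a common intercept. The fitted quantiles are $\hat T=\hat b+X\hat\Gamma$.

**Definition 2.1 (Elementary matrices).** A random matrix is *elementary* if it is of one of two types.

- *I.i.d. type:* it is $n^{-1/2}$ times a matrix of i.i.d. entries from a fixed centered law with finite fourth moment.
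- *Invariant type:* its law is invariant under left and right orthogonal transformations, its operator norm is bounded whp, and its empirical singular value law has a nonrandom limit.

**Assumption 2.1 (Design).** $X/\sqrt n$ is elementary, and the limit law of its $n\wedge p$ singular values has no atom at zero.

**Assumption 2.2 (Indices).** For $l=1,\dots,k$, with $k$ fixed, $\xi_l=H_l\Gamma_l$. Here $H_l$ is either $X$ or an unobserved $n\times p$ matrix with $H_l/\sqrt n$ elementary. The $p\times m$ matrix $\Gamma_l$ is elementary or a product of two elementary matrices. All the distinct elementary matrices are independent, no two $\Gamma_l$ share one, and the scaling is such that $\|\xi_l\|_2\to1$.

**Assumption 2.3 (Conditional distribution).** $Y_{ij}=Q(U_{ij},\xi_{1,ij},\dots,\xi_{k,ij})$, where the $U_{ij}$ are i.i.d. uniform and independent of the above. The measurable function $Q(u,z)$ is continuous in $z$, and $|Q(u,z)|\le M(u)(1+|z|)$ with $M\in L^2(0,1)$. For every $z$, the law of $Q(U,z)$ has no atoms and has support $\mathbb R$.

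When the $\Gamma_l$ are invariant, we may replace $(X,\Gamma_l)$ by $(XO,O^\top\Gamma_l)$ with $O$ Haar distributed. The assumptions therefore cover rows $N(0,\Sigma)$, if the spectral law of $\Sigma$ converges and its eigenvalues stay in a compact subset of $(0,\infty)$. They also cover the factor model $X=\sqrt n\,I$.

Latent indices make the responses dependent given $X$. An example with level-dependent factors is
$$
Q(u,z)=z_1+\Phi^{-1}(u)\big\{\mathbf 1(u\le\tfrac12)+\log(1+e^{z_2})\,\mathbf 1(u>\tfrac12)\big\},\qquad H_1=H_2=X, \tag{2.2}
$$
where $\Phi$ is the standard normal distribution function.

The limit is described by parameters $b\in\mathbb R$, $a,w\in\mathbb R^k$, $\alpha,\beta,\theta>0$ and $\kappa\ge0$, which enter two auxiliary models.

The first model is scalar. Let $\xi\sim N(0,I_k)$, $g\sim N(0,1)$ and a uniform $U$ be independent. Put $Y=Q(U,\xi)$ and
$$
V=(a-\kappa w)\cdot\xi+(\kappa+\theta)\alpha g,\qquad W=\psi_\kappa(Y-b-V),\qquad T=b+V+\kappa W. \tag{2.3}
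$$
Thus $T$ is $Y$ clamped to $[\,b+V+\kappa(\tau-1),\ b+V+\kappa\tau\,]$.

The second model is the penalized least squares problem of Yuan et al. (2007), with the original design and indices. Let $Z$ be an independent standard Gaussian $n\times m$ matrix, and put
$$
\tilde Y=\sum_l(a_l+\theta w_l)\xi_l+(\kappa+\theta)\beta Z,\qquad
\tilde\Gamma\in\arg\min_S\Big\{\tfrac12\|\tilde Y-XS\|_2^2+\theta\lambda|S|_*\Big\},\qquad \tilde\Theta=X\tilde\Gamma. \tag{2.4}
$$
The *state equations* are
$$
\mathsf EW=0,\qquad \mathsf EW\xi=w,\qquad \mathsf EWg=-\alpha,\qquad \mathsf EW^2=|w|^2+\alpha^2+\beta^2, \tag{2.5}
$$
$$
\lim\langle\tilde\Theta,\xi_l\rangle=a_l,\qquad \lim\langle\tilde\Theta,Z\rangle=\kappa\beta,\qquad \lim\|\tilde\Theta\|_2^2=|a|^2+\theta^2\alpha^2+\kappa^2\beta^2. \tag{2.6}
$$
These are $2k+5$ equations in $2k+5$ unknowns. The limits in (2.6) exist by Lemma 3.2.

Finally, let $b_0$ be the $\tau$-quantile of the scalar $Y$. Put $w_0=\mathsf E\,\psi_0(Y-b_0)\xi$ and $\beta_0=\{\tau(1-\tau)-|w_0|^2\}^{1/2}$. Define $\lambda_0$ as the right end of the support of the limiting singular value law of $n^{-1}X^\top(w_0\cdot\xi+\beta_0Z)$.

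## 3. The limit problem

We work on the event, which holds whp, that all elementary matrices have operator norm at most a constant.

The first lemma splits each matrix of interest into two parts. One has Gaussian entries in the limit. The other behaves like a Gaussian matrix under spectral operations.

**LEMMA 3.1.** There are Hilbert spaces $\mathcal H$ and $\mathcal H'$ of sequences of random $n\times m$ and $p\times m$ matrices, with inner products $\lim\langle\cdot,\cdot\rangle$ and $\lim(\cdot,\cdot)$. Sequences at vanishing distance are identified, and each space contains every sequence that it approximates arbitrarily well whp. There is an orthogonal decomposition $\mathcal H=\mathcal S\oplus\mathcal P$ with the following properties, where $\mathbb R$ denotes the constant matrices.

(i) The $\xi_l$ are orthonormal in $\mathcal S$, $\Gamma_l\in\mathcal H'$ and $Y\in\mathcal H\oplus\mathbb R$. The auxiliary Gaussian matrices lie in $\mathcal P$.

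(ii) The entries of finitely many elements of $\mathcal H\oplus\mathbb R$ have a nonrandom joint limit law in $\mathsf W_2$, which is centered for elements of $\mathcal H$. The space $\mathcal H\oplus\mathbb R$ is stable under entrywise Lipschitz maps. Under the limit law, $Y=Q(U,\xi)$, and elements of $\mathcal S$ are jointly Gaussian and independent of $U$. Each element of $\mathcal S$ has a representative whose $(i,j)$ entry does not involve $U_{ij}$.

(iii) For $S\in\mathcal H'$ and $A\in\mathcal H$, the singular value laws of $S$ and $A/\sqrt n$ have nonrandom limits in $\mathsf W_2$. The maps $S\mapsto XS$, $A\mapsto X^\top A/n$ and $S\mapsto\mathsf T_tS$ act within these spaces. Suppose a matrix is built from the $\Gamma_l$, the $\xi_l$ and $Z_1,\dots,Z_r\in\mathcal P$ by these maps and linear combinations. Then its limiting singular value law depends on the $Z_i$ only through their Gram matrix.

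(iv) For $S,S'\in\mathcal H'$, $\ m^{-1}\sum_j|S_{*j}^\top S'_{*j}-(S,S')|\to0$.

On $\mathcal H$ define
$$
F(\Theta)=\min_b\mathsf E\rho(Y-b-\Theta),\qquad G(\Theta)=\lambda\nu(\Theta),\qquad v(\lambda)=\inf_{\mathcal H}(F+G),
$$
where $\nu$ is the lower semicontinuous hull of $\Theta\mapsto\inf\{|S|_*:S\in\mathcal H',\ XS=\Theta\}$. Both functions are convex, and $F$ is Lipschitz. Hence $v(\lambda)$ is also the infimum of $\lim L(b,S)$ over $\mathbb R\times\mathcal H'$.

If the limiting singular value law of $X^\top A/n$ is supported in $[0,t]$, then $\mathsf T_t(X^\top A/n)=0$ in $\mathcal H'$, and therefore
$$
\langle A,\Theta\rangle\le t\,\nu(\Theta)\qquad\text{for all }\Theta\in\mathcal H. \tag{3.1}
$$

**LEMMA 3.2.** Let $\tilde Y=d\cdot\xi+\sigma Z$ with $Z\in\mathcal P$ a unit vector, and let $\theta>0$. The least squares fit $X\tilde\Gamma$ of (2.4), computed from this $\tilde Y$, represents the minimizer $\operatorname{prox}_{\theta G}(\tilde Y)$ of $G(\Theta)+\|\Theta-\tilde Y\|_2^2/(2\theta)$. It is a limit of matrices built as in Lemma 3.1(iii), by rules that do not depend on $Z$. The minimum value, the norm of the fit, and its inner products with the $\xi_l$ and with $Z$ are the same for all such $Z$.

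Let $\mathcal S_0$ be the span of the $\xi_l$, and let $\mathcal S_1=\mathcal S\ominus\mathcal S_0$.

**LEMMA 3.3.** Suppose $G(\Theta)<\infty$, and that $\Theta$ has component $a\cdot\xi$ in $\mathcal S_0$ and components of norms $x$ and $y$ in $\mathcal S_1$ and $\mathcal P$. For any unit vectors $g\in\mathcal S_1$ and $Z\in\mathcal P$, there are
$$
\Theta'=a\cdot\xi+xg+R',\qquad \Theta''=a\cdot\xi+yZ+R''
$$
such that $F(\Theta')\le F(\Theta)$ and $G(\Theta'')\le G(\Theta)$. Here $R'\perp\mathcal S_0,g$ with $\|R'\|_2\le y$, and $R''\perp\mathcal S_0,Z$ with $\|R''\|_2\le x$.

Let $\mathcal C$ be the set of $n\times m$ matrices with entries in $[\tau-1,\tau]$ and zero row sums, and let $\mathcal D=\{W\in\mathcal C:\|X^\top W\|\le n\lambda\}$. Every $W\in\mathcal D$ satisfies $L(b,S)\ge\langle W,Y\rangle$ for all $(b,S)$.

**LEMMA 3.4.** (i) For each $\delta>0$ there is $W\in\mathcal H$ that lies in $\mathcal D$ whp and has $\langle W,Y\rangle\ge v(\lambda)-\delta$. Given $X,H_1,\dots,H_k$, it is a centered function of a standard Gaussian vector, with Lipschitz constant in $\|\cdot\|_F$ bounded in $n$.

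(ii) Some $W\in\mathcal H$ with a representative in $\mathcal D$ has $\langle W,Y\rangle=v(\lambda)$. In particular, $\min L\to v(\lambda)$.

**LEMMA 3.5.** For every $\delta>0$ there is $K$ such that $(nm)^{-1}\sum_{i,j}(|\hat T_{ij}|-K)_+\le\delta$ whp.

## 4. Exact asymptotics

Fix $W$ as in Lemma 3.4(ii), and write
$$
W=w\cdot\xi-\alpha g+\beta Z
$$
with $\alpha,\beta\ge0$ and unit vectors $g\in\mathcal S_1$, $Z\in\mathcal P$. The gaps
$$
\Delta_F(\Theta)=F(\Theta)-\langle W,Y-\Theta\rangle,\qquad \Delta_G(\Theta)=G(\Theta)-\langle W,\Theta\rangle
$$
are nonnegative, and $\Theta$ minimizes $F+G$ exactly when both vanish.

**LEMMA 4.1.** $F+G$ has a unique minimizer $\Theta$. If $\lambda\ge\lambda_0$, then $\Theta=0$ and $W=\psi_0(Y-b_0)$. If $\lambda<\lambda_0$, then $(w,\alpha,\beta)$ extends to a solution of (2.5)–(2.6) for which
$$
W=\psi_\kappa(Y-b-V),\qquad \Theta=V+\kappa W=\operatorname{prox}_{\theta G}\big\{(a+\theta w)\cdot\xi+(\kappa+\theta)\beta Z\big\}, \tag{4.1}
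$$
with $V$ as in (2.3). Moreover, $\mathsf P(T=Y)=\kappa/(\kappa+\theta)$.

*Proof.* **Existence.** By Lemma 3.1(iii) and (3.1), the $\mathcal P$-component of any $\Theta$ has norm $y\le C\nu(\Theta)$. If its Gaussian $\mathcal S$-component has norm $z$, then $F(\Theta)\ge\tau_0z\sqrt{2/\pi}-\mathsf E|Y|-y$. Thus $F+G$ is coercive and has a minimizer.

The normalized nuclear norm of $\Theta/\sqrt n$ is at most $C\nu(\Theta)$, so $\nu$ vanishes only at zero. Hence $v(\lambda)>0$ and $W\ne0$. Since $W$ is bounded, it is not Gaussian, and so $\beta>0$.

**The case $\alpha>0$.** Apply Lemma 3.3 to any minimizer $\Theta$, with the $g$ and $Z$ above. Then
$$
0\ge F(\Theta')+G(\Theta'')-v(\lambda)
=\Delta_F(\Theta')+\Delta_G(\Theta'')+\alpha\big(x-\langle g,R''\rangle\big)+\beta\big(y-\langle Z,R'\rangle\big).
$$
All four terms are nonnegative, so all vanish. Thus $R'=yZ$ and $R''=xg$, and $a\cdot\xi+xg+yZ$ is a minimizer.

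Put $\kappa=y/\beta$ and $\theta=x/\alpha$. This minimizer equals $V+\kappa W$. Its gap $\Delta_F$ is zero, so $W\in\partial\rho(Y-b-V-\kappa W)$ almost surely for some $b$. This says that $W=\psi_\kappa(Y-b-V)$; for $\kappa=0$ we use the absence of atoms.

The vector $(Y,\xi,g)$ has full support. The half-spaces on which $W=\tau$ and $W=\tau-1$ therefore determine $b$, $\kappa$ and $V$, and hence $(a,x,y)$. So all minimizers have the same norm. They form a convex set, so there is only one.

Since $\mathsf EWg=-\alpha\ne0$, we have $\kappa+\theta>0$. If $\kappa>0$, Gaussian integration by parts gives $\alpha=\kappa^{-1}(\kappa+\theta)\alpha\,\mathsf P(T=Y)$. If $\kappa=0$, then $\mathsf P(T=Y)=0$. In both cases $\mathsf P(T=Y)=\kappa/(\kappa+\theta)$. This is less than one by full support, so $\theta>0$ and $\Theta\ne0$.

Finally, $\Delta_G(\Theta)=0$ gives $\Theta=\operatorname{prox}_{\theta G}(\Theta+\theta W)$, which completes (4.1). Equations (2.5) express the decomposition of $W$, and (2.6) follows from Lemma 3.2.

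**The case $\alpha=0$.** We show that every minimizer is zero. The first step is that the limiting singular value law of $A=X^\top W/n$ has no atom at $\lambda$.

For this claim we may take $Z$ Gaussian, by Lemma 3.1(iii). In the singular basis of $X$, delete the rows of $A$ that correspond to singular values of $X/\sqrt n$ below $\eta$. The rank of this change is a fraction of $n$ that vanishes with $\eta$. What remains is distributed as $M+\beta\eta Z'/\sqrt n$, where $Z'$ is standard Gaussian and $M$ is independent of $Z'$ and bounded whp.

Dozier and Silverstein (2007a,b) show that such a matrix has a limiting singular value law with a continuous density on $(0,\infty)$, whenever the singular value law of $M$ converges. Conditioning on $M$, passing to a subsequence and letting $\eta\downarrow0$ proves the claim.

Now use the representative $W\in\mathcal D$. Let $P_\delta$ project onto the right singular vectors of $A$ with singular values above $\lambda-\delta$. Then $\mathsf T_{\lambda-\delta}A=AR$, where $R=P_\delta R$ and $\|R\|\le\delta/\lambda$. Hence
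$$
\langle W,XS\rangle\le(\lambda-\delta)|S|_*+(\delta/\lambda)\|WP_\delta\|_2\|XS\|_2 .
$$
The limiting rank fraction of $P_\delta$ vanishes with $\delta$. So does $\|WP_\delta\|_2$, by the $\mathsf W_2$ convergence in Lemma 3.1(iii). A minimizer therefore satisfies
$$
\lambda\nu(\Theta)=\langle W,\Theta\rangle\le(\lambda-\delta)\nu(\Theta)+o(\delta),
$$
which forces $\Theta=0$.

**The threshold.** The element $W_0=\psi_0(Y-b_0)$ is orthogonal to $\mathcal S_1$. It thus equals $w_0\cdot\xi$ plus an element of $\mathcal P$ of norm $\beta_0$. If zero is the minimizer, then $W=W_0$, and $W\in\mathcal D$ gives $\lambda\ge\lambda_0$. Conversely, if $\lambda\ge\lambda_0$, then (3.1) gives $F+G\ge\langle W_0,Y\rangle=F(0)$. ∎

**LEMMA 4.2.** For $\lambda<\lambda_0$, the state equations have only one solution.

*Proof.* Mark a second solution with primes, and put $x'=\theta'\alpha'$ and $y'=\kappa'\beta'$. Realize it in $\mathcal H$ with the same $g$ and $Z$.

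Let $W_1=\psi_{\kappa'}(Y-b'-V')$ and $\Theta_1=V'+\kappa'W_1$. By (2.5), $-W_1\in\partial F(\Theta_1)$, and for some unit $Z_1\perp\mathcal S_0,g$,
$$
W_1=w'\cdot\xi-\alpha'g+\beta'Z_1,\qquad \Theta_1=a'\cdot\xi+x'g+y'Z_1 .
$$
Let $\Theta_2=\operatorname{prox}_{\theta'G}(\tilde Y')$ and $W_2=(\tilde Y'-\Theta_2)/\theta'\in\partial G(\Theta_2)$. By (2.6), for some unit $g_2\perp\mathcal S_0,Z$,
$$
W_2=w'\cdot\xi-\alpha'g_2+\beta'Z,\qquad \Theta_2=a'\cdot\xi+x'g_2+y'Z .
$$
By monotonicity of subdifferentials, $-\langle W_1-W,\Theta_1-\Theta\rangle$ and $\langle W_2-W,\Theta_2-\Theta\rangle$ are nonnegative. Their sum is
$$
-(\alpha'x+\alpha x')\big(1-\langle g_2,g\rangle\big)-(\beta'y+\beta y')\big(1-\langle Z_1,Z\rangle\big)\le0 .
$$
So both vanish, which gives $\Delta_F(\Theta_1)=\Delta_G(\Theta_2)=0$. Also $g_2=g$ and $y'Z_1=y'Z$. Hence $\Theta_1=\Theta_2=\Theta$.

Thus $V'+\kappa'W_1=V+\kappa W$ as continuous functions of $(Y,\xi,g)$. Letting $Y\to\pm\infty$ gives $\kappa'=\kappa$ and $V'=V$. The equation $\mathsf EW=0$ then gives $b'=b$, so $W_1=W$. The remaining parameters are read off from $W$ and $V$. ∎

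**THEOREM 4.1.** Let Assumptions 2.1–2.3 hold, and fix $\tau\in(0,1)$ and $\lambda>0$.

(i) If $\lambda\ge\lambda_0$, then $\|\hat T-b_0\|_1\to0$.

(ii) If $\lambda<\lambda_0$, then (2.5)–(2.6) have a unique solution, and
$$
\frac1{nm}\sum_{i,j}\delta_{(\xi_{ij},\,Y_{ij},\,\hat T_{ij})}\longrightarrow\operatorname{Law}(\xi,Y,T)\quad\text{in }\mathsf W_1,
\qquad
\frac{\#\{(i,j):\hat T_{ij}=Y_{ij}\}}{nm}\longrightarrow\frac\kappa{\kappa+\theta}.
$$

*Proof of Theorem 4.1.* In case (i), set $\kappa=0$, $V=0$ and $b=b_0$. In both cases $V\in\mathcal S$, and we choose a representative such that $V_{ij}$ does not involve $U_{ij}$. Put $\ell=b+V+\kappa(\tau-1)$ and $u=b+V+\kappa\tau$. Let $T_{ij}$ be $Y_{ij}$ clamped to $[\ell_{ij},u_{ij}]$, so that $T$ represents $b+\Theta$. We prove
$$
\|\hat T-T\|_1\to0. \tag{4.2}
$$

*Step 1: the two losses have the same limit.* Let $\Theta_{\lambda'}$ be the minimizer at penalty $\lambda'$. As $\lambda'\to\lambda$, these form a bounded minimizing family for $F+G$, and so converge weakly to $\Theta$. Both $F$ and $\nu$ are weakly lower semicontinuous, so $\nu(\Theta_{\lambda'})\to\nu(\Theta)$. By Lemma 3.4(ii),
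$$
(\lambda'-\lambda)\,\nu(\Theta_{\lambda'})\le v(\lambda')-v(\lambda)\le(\lambda'-\lambda)|\hat\Gamma|_*+o_P(1).
$$
Letting $\lambda'\to\lambda$ from both sides gives $|\hat\Gamma|_*\to\nu(\Theta)$. Therefore
$$
\frac1{nm}\sum_{i,j}\big\{\rho(Y_{ij}-\hat T_{ij})-\rho(Y_{ij}-T_{ij})\big\}\to0. \tag{4.3}
$$

*Step 2: each fitted value is a clamp.* Add $\epsilon(b^2+\|S\|_F^2)$ to $nmL$. Let $c(t)$ be the minimum of all terms except the $(i,j)$ loss, subject to $b+X_i^\top S_{*j}=t$. This function is strongly convex and does not involve $Y_{ij}$. The minimizer of $\rho(Y_{ij}-t)+c(t)$ is $Y_{ij}$ clamped between the minimizers of $c(t)+(1-\tau)t$ and $c(t)-\tau t$.

As $\epsilon\downarrow0$, the solution converges to $(\hat b,\hat\Gamma)$, and pointwise limits of clamps are clamps. Hence $\hat T_{ij}$ is $Y_{ij}$ clamped to an interval $[\hat\ell_{ij},\hat u_{ij}]$, possibly unbounded, that does not involve $U_{ij}$.

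*Step 3: this interval asymptotically contains $[\ell_{ij},u_{ij}]$.* Since $W\in\mathcal D$ and $\min L-\langle W,Y\rangle\to0$,
$$
\frac1{nm}\sum_{i,j}\big\{(\tau-W_{ij})(Y_{ij}-\hat u_{ij})_++(W_{ij}-\tau+1)(\hat\ell_{ij}-Y_{ij})_+\big\}\to0. \tag{4.4}
$$
Draw $(i,j)$ uniformly and drop the subscripts. By Lemma 4.1, $\tau-W$ is bounded away from zero on $\{Y\le u-\delta\}$, outside an event of vanishing probability. So (4.4) implies
$$
\mathsf P\big(\hat u<u-3\delta,\ \ u-2\delta<Y<u-\delta\big)\to0 .
$$
Condition on everything except $U_{ij}$, which fixes $\hat u$, $u$ and $\xi$. The function $(t,z)\mapsto\mathsf P\{t-2\delta<Q(U,z)<t-\delta\}$ is positive and lower semicontinuous, hence bounded below on compact sets. Since $(u,\xi)$ is tight, $\mathsf P(\hat u<u-3\delta)\to0$. Likewise, $\mathsf P(\hat\ell>\ell+3\delta)\to0$.

*Step 4: conclusion.* By Step 3,
$$
(Y-\hat T)_\pm\le(Y-T)_\pm+o_P(1).
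$$
By Lemma 3.5, the errors in these two inequalities also vanish on average. By (4.3), a positive combination of the averages of the two differences tends to zero. Both differences therefore vanish in $\|\cdot\|_1$. This is (4.2), and with Lemmas 4.1 and 4.2 it gives (i) and the limit law in (ii).

By (4.2), the event $\{\hat u>u+3\delta,\ u+\delta<Y<u+2\delta\}$ also has vanishing probability. The conditioning argument of Step 3 now gives $\hat u-u\to0$, and similarly $\hat\ell-\ell\to0$. The limit law gives no mass to $Y\in\{\ell,u\}$, so the fraction of exact fits tends to $\mathsf P(T=Y)$. ∎

For the coefficient matrix we need one more condition.

**Assumption 4.1 (Well-conditioned design).** $X/\sqrt n$ is of invariant type, $\lim p/n<1$, and the smallest singular value of $X/\sqrt n$ is bounded away from zero whp.

**THEOREM 4.2.** Let Assumptions 2.1–2.3 and 4.1 hold, and let $\lambda<\lambda_0$. Then $\hat b\to b$. For every $t\in\mathbb R^k$, the singular value laws of $\hat\Gamma-\sum_lt_l\Gamma_l$ and $\tilde\Gamma-\sum_lt_l\Gamma_l$ have the same limit in $\mathsf W_2$. In particular, the two matrices have the same limiting normalized Frobenius and nuclear norms. Moreover,
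$$
\|X\hat\Gamma-t\cdot\xi\|_2^2\longrightarrow|a-t|^2+\theta^2\alpha^2+\kappa^2\beta^2 .
$$

*Proof of Theorem 4.2.* Let $\Gamma^*$ be the least squares solution (2.4), computed with the $Z\in\mathcal P$ of (4.1). By Lemma 3.2 and Assumption 4.1, $X\Gamma^*$ represents $\Theta$, and $\Gamma^*\in\mathcal H'$ has the same limits as $\tilde\Gamma$. It suffices to prove $\hat b\to b$ and $\|X(\hat\Gamma-\Gamma^*)\|_2\to0$.

In this proof, vector norms are normalized as averages over the $n$ coordinates. Let $K_c=\{z:\|z\|_1\le c\|z\|_2\}$. For small $c$, its elements are nearly orthogonal to $\mathbf 1$. Truncating a Gaussian vector shows that the Euclidean unit vectors of $K_c+\mathbb R\mathbf 1$ have Gaussian width at most $\epsilon(c)\sqrt n+O(1)$, where $\epsilon(c)\to0$ as $c\to0$.

By the escape theorem of Gordon (1988), a uniformly random subspace of codimension $d\to\infty$ misses, whp, any spherical set of width at most $\sqrt d/2$. Hence, for small $c$ and whp,
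$$
\|z\|_1\ge c\|z\|_2\qquad\text{for all }z\in\operatorname{col}(X)+\mathbb R\mathbf 1 . \tag{4.5}
$$
Let $e_j$ be the $\|\cdot\|_2$ norm of column $j$ of $\hat T-b-X\Gamma^*$. By (4.2) and (4.5), $m^{-1}\sum_je_j\to0$. The projection of $\mathbf 1$ onto $\operatorname{col}(X)^\perp$ has squared norm $1-p/n+o_P(1)$, so $\hat b\to b$.

Replacing column $j$ of $\hat\Gamma$ by zero does not increase the nuclear norm, so it cannot decrease the loss. This gives $\|X\hat\Gamma_{*j}\|_1\le C\|Y_{*j}-\hat b\|_1$. By (4.5),
$$
e_j\le C\big(1+\|Y_{*j}\|_2+\|X\Gamma^*_{*j}\|_2\big).
$$
By Lemma 3.1(ii), the squares of these bounds are uniformly integrable over $j$. Therefore $m^{-1}\sum_je_j^2\to0$. ∎

**REMARK 4.1.**

1. The function $\psi_\kappa$ is the smoothed gradient that Chao, Härdle and Yuan (2015) use for computation. Here it arises from the unsmoothed estimator, and the state equations select $\kappa$.
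2. The level $\tau$ and the response distribution enter only (2.5). The design and the penalty enter only (2.6). If $X^\top X=nI$, then $\tilde\Gamma=\mathsf T_{\theta\lambda}(X^\top\tilde Y/n)$. For general designs we do not claim a closed form for the limits in (2.6).
3. The theorems give no convergence rates. They do not cover arbitrary deterministic coefficient matrices, or levels $\tau$ that tend to zero.

## 5. Applications

### 5.1. Value-at-risk

**COROLLARY 5.1.** Under the conditions of Theorem 4.2, let $X$ have i.i.d. standard normal entries and let every $H_l=X$. For a new observation $(X_0,Y_0)$ with the same coefficient matrices,
$$
\frac1m\sum_j\mathsf P\big(Y_{0j}\le\hat b+X_0^\top\hat\Gamma_{*j}\ \big|\ X,Y,\Gamma_1,\dots,\Gamma_k\big)\longrightarrow\mathsf P\{Q(U,\zeta)\le b+\eta\}.
$$
Here $(\zeta,\eta)$ is centered Gaussian and independent of $U$. Its covariance is the limiting Gram matrix of $(\Gamma_1,\dots,\Gamma_k,\tilde\Gamma)$.

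*Proof.* The $j$th probability is a bounded continuous function of $\hat b$ and of the Gram matrix of the $j$th columns of $\Gamma_1,\dots,\Gamma_k,\hat\Gamma$. The proof of Theorem 4.2 shows that $\hat\Gamma\in\mathcal H'$. Apply Lemma 3.1(iv). ∎

### 5.2. $\tau$-range analysis

The estimated $\tau$-range is the difference of two fits, so its limit requires their joint law. Consider a second pair $(\tau',\lambda')$, and mark its quantities with primes. Couple the auxiliary models so that $(g,g')$ has correlation $c$ and the entries of $(Z,Z')$ have correlation $e$.

**THEOREM 5.1.** Let Assumptions 2.1–2.3 hold, and let both penalties lie below their thresholds. The equations
$$
\mathsf EWW'=w\cdot w'+\alpha\alpha'c+\beta\beta'e,\qquad
\lim\langle\tilde\Theta,\tilde\Theta'\rangle=a\cdot a'+\theta\theta'\alpha\alpha'c+\kappa\kappa'\beta\beta'e
$$
have a unique solution $(c,e)\in[-1,1]^2$. With this $c$, the empirical law of $(\xi_{ij},Y_{ij},\hat T_{ij},\hat T'_{ij})$ converges in $\mathsf W_1$ to the law of $(\xi,Y,T,T')$.

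*Proof of Theorem 5.1.* Both limit problems live in the same space $\mathcal H$. By Lemmas 3.1, 3.2 and 4.1, $c=\langle g,g'\rangle$ and $e=\langle Z,Z'\rangle$ solve the equations. Convergence follows from (4.2).

For uniqueness, put
$$
\bar Z=(W-w\cdot\xi+\alpha g)/\beta,\qquad \bar g=(\tilde\Theta-a\cdot\xi-\kappa\beta Z)/(\theta\alpha).
$$
The equations read $e=f(c)$ and $c=h(e)$, where $f(c)=\mathsf E\bar Z\bar Z'$ and $h(e)=\lim\langle\bar g,\bar g'\rangle$. Let $q=\kappa/(\kappa+\theta)$ and $\varrho=\kappa\beta^2/(\theta\alpha^2)$.

The Jacobian $J$ of the proximal map $\tilde Y\mapsto\tilde\Theta$ is symmetric with spectrum in $[0,1]$. By Stein's identity and (2.6), its normalized trace, averaged over $Z$, tends to $q$. The Jacobian of $Z\mapsto\bar g$ is $(\kappa+\theta)\beta(J-qI)/(\theta\alpha)$. Since $J^2\preceq J$, its mean squared eigenvalue is asymptotically at most $\varrho$. Gaussian interpolation shows that $h$ is $\sqrt{\varrho\varrho'}$-Lipschitz. If $\kappa\kappa'=0$, then $h$ is constant and uniqueness follows.

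Otherwise, expand $\bar Z$ in normalized Hermite polynomials of $g$, with coefficients $z_j(U,\xi)$. Then $f(c)=\sum_jc^j\,\mathsf Ez_jz_j'$, and
$$
\sum_jj\,\mathsf Ez_j^2=\mathsf E(\partial_g\bar Z)^2=\frac{\alpha^2(1-q)}{\beta^2q}=\frac1\varrho .
$$
As $\bar Z$ is not affine in $g$, the Cauchy–Schwarz inequality gives $|f'(c)|<(\varrho\varrho')^{-1/2}$ for $|c|<1$. So $h\circ f$ strictly decreases distances and has at most one fixed point. ∎

### 5.3. Tail factor analysis

In model (2.2), the conditional quantile at any level $\tau\le1/2$ is exactly $\Phi^{-1}(\tau)+X\Gamma_1$. The matrix $\Gamma_2$ acts only above the median, and $X\Gamma_2$ is asymptotically orthogonal to $X\Gamma_1$. The next theorem shows that it nevertheless enters the fit of the lower tail.

**THEOREM 5.2.** Let Assumptions 2.1–2.3 and 4.1 hold. Suppose $H_l=X$ and $\Gamma_l$ is of invariant type. Suppose $Q(u,z)$ is nondecreasing in $z_l$, and strictly increasing in $z_l$ for $u$ in a set of positive measure. Then, for every $\tau\in(0,1)$ and $0<\lambda<\lambda_0$,
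$$
\langle X\hat\Gamma,X\Gamma_l\rangle\longrightarrow a_l>0 .
$$

*Proof of Theorem 5.2.* Convergence follows from Theorem 4.2. If $a_l-\kappa w_l>0$, then $T$ in (2.3) is nondecreasing in $\xi_l$, and with positive probability it is nonconstant in $\xi_l$. Hence $a_l=\mathsf ET\xi_l>0$.

Otherwise, $Y-V$ is nondecreasing in $\xi_l$, and strictly increasing with positive probability. Since $V$ contains an independent Gaussian term, it follows that $w_l=\mathsf EW\xi_l>0$.

In this case put $d_l=a_l+\theta w_l$. Let $\tilde\Theta^+$, $\tilde\Theta^-$ and $\tilde\Theta^0=X\tilde\Gamma^0$ be the fits (2.4) with the coefficient of $\xi_l$ set to $d_l$, $-d_l$ and $0$. By the symmetry of $\Gamma_l$, $\langle\tilde\Theta^\pm,\xi_l\rangle=\pm a_l$. Proximal maps are firmly nonexpansive, so
$$
4a_l^2\le\|\tilde\Theta^+-\tilde\Theta^-\|_2^2\le4a_ld_l=4a_l^2+4\theta a_lw_l .
$$
Thus $a_l\ge0$.

Suppose $a_l=0$. Then $d_l>0$ and $\tilde\Theta^+=\tilde\Theta^-$ in $\mathcal H$. Both equal $\tilde\Theta^0$, because the fibres of a proximal map are convex. The matrices $A^\pm=X^\top(\tilde Y^\pm-\tilde\Theta^\pm)/(n\theta)$ satisfy $\|A^\pm\|\le\lambda$ and $(A^\pm,\tilde\Gamma^0)=\lambda|\tilde\Gamma^0|_*+o_P(1)$.

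Let $(\sigma_i,u_i,v_i)$ be the singular triples of $\tilde\Gamma^0$. Since $\|A^\pm v_i-\lambda u_i\|^2\le2\lambda(\lambda-u_i^\top A^\pm v_i)$, we obtain $m^{-1}\sum_i\sigma_i\|(A^+-A^-)v_i\|^2\to0$. In $\mathcal H'$, the difference $A^+-A^-$ is a positive multiple of $B=X^\top X\Gamma_l/n$, and both have bounded operator norm. Therefore
$$
m^{-1}\sum_i\sigma_i\|Bv_i\|^2\to0 .
$$
But $\Gamma_l$ is right invariant and independent of $(X,\tilde\Gamma^0)$. Averaging this sum, which is bounded whp, over right rotations of $\Gamma_l$ gives $|\tilde\Gamma^0|_*|B|_2^2$. This has a positive limit, a contradiction. ∎

## Supplement: proofs for Section 3

### A. Proof of Lemma 3.1

**Realization.** Let $N$ be the sum of $n$, $p$, $m$ and the inner dimensions of the products in Assumption 2.2. Split $\{1,\dots,N\}$ into blocks of these sizes, called colours, and regard all matrices as blocks of $N\times N$ matrices.

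Attach to each unordered pair of indices an independent standard Gaussian vector $\omega_{ij}$ of fixed dimension. Separate coordinates generate $U$ and the auxiliary Gaussian matrices in block $(1,3)$, and the elementary matrices in other blocks. An invariant matrix takes its singular vectors from a Gaussian block and has independent singular values.

**Diagrams.** A *diagram* $\mathfrak a$ is a simple graph with coloured vertices and two distinct terminals $s,t$, in which every vertex lies on a simple path from $s$ to $t$. Each edge $e$ carries a centered function $h_e$ of $\omega$ that takes finitely many values. With $|\mathfrak a|$ the number of vertices, put
$$
A_{\mathfrak a}(i,j)=N^{-(|\mathfrak a|-1)/2}\sum_\varphi\prod_eh_e(\omega_{\varphi(e)}).
$$
The sum is over injective colour-preserving placements with $\varphi(s)=i$ and $\varphi(t)=j$.

A diagram is *composite* if a nonterminal vertex separates $s$ from $t$, and *prime* otherwise. Cutting at the separating vertices writes every diagram uniquely as a chain of primes.

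Consider such a sum for any simple graph with centered edge functions and $f$ unpinned vertices, of which $z$ are isolated. Two terms are uncorrelated unless they use the same set of edges. Hence
$$
\Big\|\sum_\varphi\prod_eh_e(\omega_{\varphi(e)})\Big\|_{L^2}=O(N^{(f+z)/2}). \tag{A.1}
$$

**Matrix products.** Let the chains of primes $\mathfrak a=\mathfrak a_r\cdots\mathfrak a_1$ and $\mathfrak b=\mathfrak b_1\cdots\mathfrak b_{r'}$ meet at a junction $o$ of matching colour. We claim that
$$
A_{\mathfrak a}A_{\mathfrak b}=\sum_{d=0}^{r\wedge r'}\Big\{\prod_{l\le d}c_N(\mathfrak a_l,\mathfrak b_l)\Big\}A_{\mathfrak a_r\cdots\mathfrak a_{d+1}\mathfrak b_{d+1}\cdots\mathfrak b_{r'}}+E,\qquad\|E\|_F=O_P(1). \tag{A.2}
$$
The empty chain stands for a block identity. The number $c_N$ is a sum over colour-preserving isomorphisms of $\mathfrak a_l$ with the reversal of $\mathfrak b_l$. Each term is the product of the edge covariances and of the block proportions of all vertices except the terminal farthest from $o$. In particular, $c_N$ converges.

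To prove (A.2), expand the $(i,j)$ entry according to which vertices the two placements share. On each doubled edge, split $hh'$ into its mean and its centered part. In a resulting term, let $J$ be the set of shared vertices that are unpinned and isolated, and let $B$ be the set of other shared vertices. Unshared vertices are never isolated. By (A.1), the term is $O(N^{-|B|/2})$ in $L^2$ if $i\ne j$, and $O(N^{(1-|B|)/2})$ if $i=j$. Terms with $|B|\ge2$ thus contribute to $E$.

In each diagram, all neighbours of $J$ lie in $J\cup B$, and $J$ omits the outer terminal. Hence $B\ne\emptyset$. Suppose $B=\{u\}$. After deleting $u$, every vertex of a diagram is still connected to a remaining terminal. So there are two possibilities:

- $u=o$ and $J=\emptyset$.
- In each diagram, $u$ is a separating vertex or the outer terminal, and $J$ is the entire component of $o$ after deleting $u$.

In the second case, every edge meeting $J$ is doubled and replaced by its mean. Summing over the placements of $J$ gives the terms of (A.2), up to a relative error $O(1/N)$. This proves the claim.

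By (A.1), $\|A_{\mathfrak a}\|=O_P(N^{1/2})$. If all diagrams satisfy $\|A_{\mathfrak a}\|=O_P(N^\gamma)$, then (A.2) applied to $A_{\mathfrak a}^\top A_{\mathfrak a}$ replaces $\gamma$ by $\gamma/2$. So the bound holds for every $\gamma>0$. We may therefore iterate (A.2) for longer products, with Frobenius error $O_P(N^\gamma)$.

Every $A_{\mathfrak a}$ has zero diagonal. The diagonal of a product is thus asymptotically constant on each block. For a product of primes, (A.2) shows that this constant is a sum, over noncrossing pairings, of products of the numbers $\lim c_N$. These numbers are determined by the colours and the limiting inner products $N^{-1}\operatorname{tr}(A_{\mathfrak a}A_{\mathfrak b})$. Three facts follow:

- Limiting joint moments of linear combinations of primes depend only on their blocks and inner products.
- Moments grow at most exponentially, so every polynomial has a compactly supported limiting singular value law, with convergence of all moments.
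- Prime and composite diagrams are asymptotically orthogonal.

By induction on chain length, every $A_{\mathfrak a}$ is asymptotically a polynomial in primes.

**Entrywise products.** For terminal colours $(1,3)$, put $M_{\mathfrak a}=\sqrt N A_{\mathfrak a}$. Call a diagram a *strand* if it has no edge $st$ and its interior is connected. Every composite diagram is a strand. Every diagram is a parallel union of strands and possibly an edge $st$, and that edge simply multiplies the entry by $h(\omega_{ij})$.

Let $\mathfrak a$ be a strand, and let $\mathfrak b$ be the parallel union of strands $\mathfrak b_l$. Expand $M_{\mathfrak a}(i,j)M_{\mathfrak b}(i,j)$ as before. A term with $d$ shared interior vertices, of which $z$ are isolated, is $O(N^{(z-d)/2})$ in $L^2$. It survives only if $z=d$. Then either no interior vertex is shared, or $\mathfrak a$ is matched with an entire $\mathfrak b_l$. Entrywise, therefore,
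$$
M_{\mathfrak a}M_{\mathfrak b}=M_{\mathfrak a\parallel\mathfrak b}+\sum_l\langle M_{\mathfrak a},M_{\mathfrak b_l}\rangle M_{\mathfrak b\setminus\mathfrak b_l}+o(1), \tag{A.3}
$$
where the empty union gives the constant $1$. The error vanishes in every $L^q$, because $L^q$ and $L^2$ norms are comparable for polynomials of bounded degree on products of a fixed finite probability space (O'Donnell, 2014, Chapter 10).

Equation (A.3) is the recursion for Gaussian Wick products. By (A.1), the average entry of each $M_{\mathfrak a}$ tends to zero. Hence the empirical joint moments of strands and of simple functions of $\omega_{ij}$ converge to those of a Gaussian vector independent of $\omega$.

**Closure.** Let $\mathcal L$ consist of the sequences that can be approximated arbitrarily well whp, in the norm $N^{-1/2}\|\cdot\|_F$, by fixed linear combinations of diagram matrices and block identities. Inner products converge on $\mathcal L$. It is complete, since a Cauchy sequence has a limit obtained by letting its index grow slowly with $N$.

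Let $\mathcal H'$ be the $(2,3)$ block of $\mathcal L$, and let $\mathcal H$ be $\sqrt N$ times its $(1,3)$ block. Let $\mathcal S$ and $\mathcal P$ be the closed spans of the composite and the prime $M_{\mathfrak a}$. The $\mathsf W_2$ limits, the Gaussian law on $\mathcal S$ and statement (iv) pass to the closure. For composite $\mathfrak a$, the entry $M_{\mathfrak a}(i,j)$ does not involve $\omega_{ij}$, which gives the representatives in (ii).

Polynomials in a Gaussian vector, with simple functions of $\omega$ as coefficients, are dense in $L^2$. With (A.3), this gives stability under entrywise Lipschitz maps.

Applying a Lipschitz function that vanishes at zero to singular values is a Lipschitz operation in $\|\cdot\|_F$. On a compactly supported limit law, the function can be approximated by odd polynomials. So $\mathcal L$ is stable under these operations.

The space $\mathcal L$ is also stable under multiplication by an element of bounded operator norm. To see this, first approximate the other factor by a polynomial. This polynomial differs negligibly, in every normalized Schatten norm of finite order, from a bounded truncation of itself. The bounded factor can then be approximated as well. All these approximations depend only on limiting moments.

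An elementary matrix of i.i.d. type is a limit of single-edge matrices. One of invariant type is a limit of bounded Lipschitz functions of the singular values of its Gaussian block, by the quantile transform of the atomless Marchenko–Pastur law. None of them lies in block $(1,3)$, so their edges never pair with elements of $\mathcal P$. This proves (iii).

By (A.2), $\xi_l$ is a limit of combinations of paths with at least two edges, so $\xi_l\in\mathcal S$. For $l\ne l'$, the last factor of $\Gamma_l$ contributes an odd number of edges to $\operatorname{tr}(\xi_l^\top\xi_{l'})$. These edges are uncorrelated with all the others, which gives orthogonality.

Finally, approximate $Q$ in $L^2(\operatorname{Law}(U,\xi))$ by a Lipschitz function of $(\Phi^{-1}(U),\xi)$. Given the indices, the squared entrywise errors are independent, and they are uniformly integrable by Assumption 2.3. The law of large numbers shows that their average tends to the population error. Hence $Y\in\mathcal H\oplus\mathbb R$, with the stated law. ∎

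### B. Proof of Lemma 3.2

Add $\mu|S|_2^2$ to the least squares objective. Proximal gradient descent is then a contraction, with a ratio independent of $n$, and uses only the maps in Lemma 3.1(iii). So the minimizer $S_\mu$ lies in $\mathcal H'$, and the limiting minimum does not depend on $Z$. As $\mu\downarrow0$, this value decreases to the minimum of $\tfrac12\|\tilde Y-\Theta\|_2^2+\theta G(\Theta)$. Strong convexity gives $XS_\mu\to\operatorname{prox}_{\theta G}(\tilde Y)$ in $\mathcal H$.

At finite $n$, project $\tilde\Gamma$ onto the right singular vectors of $X/\sqrt n$ with singular values at least $\delta$. The nuclear norm does not increase, and the result has $|\cdot|_2$ norm at most $C/\delta$. The loss increases by at most $\tfrac12\|P\tilde Y\|_2^2$, where $P$ projects onto the discarded left singular vectors. By Assumption 2.1 and Lemma 3.1(iii), this increase vanishes as $n\to\infty$ and then $\delta\downarrow0$.

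Thus $S_\mu$ is nearly optimal for the original problem when $\mu$ is small. By strong convexity in $XS$, the fit $XS_\mu$ approximates $X\tilde\Gamma$. The remaining claims follow from Lemma 3.1(iii) and polarization. ∎

### C. Proof of Lemma 3.3

Write the $\mathcal P$-component of $\Theta$ as $yZ_0$, with $Z_0$ a unit vector. Let $\pi(\Theta'')\in\mathbb R^{k+1}$ be the coordinates of $\Theta''$ along $(\xi,Z)$.

For $z\in\mathbb R^{k+1}$ and $\theta>0$, the minimum in Lemma 3.2 is the same at $z\cdot(\xi,Z)$ and at $z\cdot(\xi,Z_0)$. Using $\Theta$ as a competitor in the second problem, we find $\Theta''$ with
$$
G(\Theta'')-G(\Theta)+\frac{\|\Theta''\|_2^2-\|\Theta\|_2^2}{2\theta}-\frac{z\cdot\{\pi(\Theta'')-(a,y)\}}\theta\le0. \tag{C.1}
$$
Consider the set of $(t_1,t_2,t_3)\in\mathbb R\times\mathbb R\times\mathbb R^{k+1}$ for which some $\Theta''$ satisfies
$$
t_1\ge G(\Theta'')-G(\Theta),\qquad t_2\ge\|\Theta''\|_2^2-\|\Theta\|_2^2,\qquad t_3=\pi(\Theta'')-(a,y).
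$$
This set is convex, and it is closed by weak compactness.

If it omitted the origin, some linear functional would be bounded below on it by a positive constant. The first two coefficients of that functional would be nonnegative. They could be made positive, since $t_1$ and $t_2$ are bounded below. This contradicts (C.1). So the set contains the origin, which gives the required $\Theta''$.

For $F$, entrywise minimization and Lemma 3.1(ii) give
$$
\min_{\Theta'\in\mathcal H}\Big\{F(\Theta')+\frac{\|\Theta'-A\|_2^2}{2\theta}\Big\}
=\min_b\mathsf E\min_t\Big\{\rho(Y-b-A-t)+\frac{t^2}{2\theta}\Big\}.
$$
For $A=z\cdot(\xi,g)$, this does not depend on the unit vector $g\in\mathcal S_1$. The same separation argument gives $\Theta'$. ∎

### D. Proof of Lemma 3.4

**Lipschitz data.** As in Section A, each elementary factor of $\Gamma_l$ can be approximated by a function of its Gaussian block that has bounded operator norm and is $O(n^{-1/2})$-Lipschitz. For the i.i.d. type, use a Lipschitz entry function and then truncate the singular values.

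Approximating $Q$ as well, we obtain $Y'\in\mathcal H\oplus\mathbb R$ with $\|Y-Y'\|_2\le\epsilon$. Given $X$ and the $H_l$, it has exchangeable columns and is an $L_0$-Lipschitz function of a standard Gaussian vector, where $L_0$ depends on $\epsilon$ but not on $n$.

**A regularized dual.** Define
$$
W=\arg\max_{W\in\mathcal C}\Big\{\langle W,Y'\rangle-\frac\epsilon2\|W\|_2^2-\frac1{2\mu}\big|\mathsf T_\lambda(X^\top W/n)\big|_2^2\Big\},\qquad S=\mu^{-1}\mathsf T_\lambda(X^\top W/n).
$$
We first show that projection onto $\mathcal C$ maps $\mathcal H\oplus\mathbb R$ into $\mathcal H$. Given $A$, choose $b$ such that $A'=\psi_1(A-b)$ has limiting mean zero. The row means of $A'\in\mathcal H$ vanish in mean square, because they form a rank-one projection of $A'$. Mixing each row slightly with a constant row shows that $A'$ is at vanishing distance from $\mathcal C$. Now $A'$ is the projection of $A-b$ onto a box containing $\mathcal C$, and constants are orthogonal to $\mathcal C$. So $A'$ represents the projection of $A$ onto $\mathcal C$.

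Projected gradient ascent is a contraction with a ratio independent of $n$. Hence $W\in\mathcal H$ and $S\in\mathcal H'$. In the limit, the fixed point equation gives $W\in\partial\rho(Y'-\epsilon W-XS-b)$ for some $b$. Since $\langle W,XS\rangle\ge\lambda|S|_*$,
$$
\langle W,Y'\rangle\ge\mathsf E\rho(Y'-\epsilon W-XS-b)+\lambda|S|_*\ge v(\lambda)-2\epsilon .
$$

**Feasibility.** Compare the optimality conditions for two values of $Y'$, and denote differences by $\mathrm d$. Firm nonexpansiveness of $\mathsf T_\lambda$ yields
$$
\epsilon\|\mathrm dW\|_2^2+\mu|\mathrm dS|_2^2\le\langle\mathrm dW,\mathrm dY'\rangle .
$$
As functions of the Gaussian vector, $W$ is therefore $(L_0/\epsilon)$-Lipschitz and $\mu S$ is $L_0\sqrt{\mu/(\epsilon n)}$-Lipschitz in $\|\cdot\|_F$. Both have exchangeable columns and zero row sums, so both are conditionally centered.

Gaussian concentration on nets of the two unit spheres gives $\|\mu S\|\le CL_0\sqrt{\mu/\epsilon}$ whp. Since $\|X^\top W/n\|\le\lambda+\|\mu S\|$, we have $(1-\epsilon)W\in\mathcal D$ whp once $\mu$ is small. Choosing $\epsilon$ small proves (i).

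For (ii), the elements of $\mathcal H$ with a representative in $\mathcal D$ form a bounded convex set. It is closed, as one sees by projecting onto $\mathcal D$. So $\langle\cdot,Y\rangle$ attains its maximum on this set. By (i) and weak duality, the maximum is $v(\lambda)$. Weak duality also gives $\min L\ge v(\lambda)-o_P(1)$, and the reverse inequality follows from the definition of $v(\lambda)$. ∎

### E. Proof of Lemma 3.5

By Lemma 3.4, $\|\hat T\|_1+|\hat\Gamma|_*\le C$ whp. For $K=2^t$, put
$$
\eta_t=K^{-1}\Big\{\frac1{nm}\sum_{i,j}\hat T_{ij}^2\wedge K^2+\frac1m\sum_i\sigma_i(\hat\Gamma)^2\wedge K^2\Big\}.
$$
Then $\sum_t\eta_t\le4C$. The harmonic series diverges, so for any $t_0$ there is a nonrandom $t_1$ such that, whp, $\eta_t\le1/t$ for some $t\in[t_0,t_1]$. Fix such a $t$, and put $\zeta=1/(tK)$.

Let $[\cdot]_K$ clamp entries to $[-K,K]$, and define
$$
\Gamma_K=\hat\Gamma-\mathsf T_K\hat\Gamma,\qquad M=[\hat T]_K-X\Gamma_K,\qquad R=\hat b+X\,\mathsf T_K\hat\Gamma .
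$$
Then $\|M\|_2^2\le CK^2\zeta$ and $\operatorname{rank}R\le1+\zeta m$. Moreover, $M=R$ outside a fraction $\zeta$ of the entries. Consequently,
$$
\|M-[R]_K\|_1\le C/t,\qquad \|[R]_K\|_2\le CK\sqrt\zeta . \tag{E.1}
$$

Consider the class of all clamped matrices $[R]_K$ that satisfy these rank and $\|\cdot\|_2$ bounds. The entries of $R$ are quadratic polynomials in $f=O(\zeta nm)$ parameters. By Warren (1968), $d\ge f$ such polynomials take at most $(8ed/f)^f$ strict sign patterns. So the class has pseudodimension $O(\zeta nm)$; this use of Warren's bound follows Srebro, Alon and Jaakkola (2004). Its $\|\cdot\|_2$ metric entropy at radius $sK$ is thus at most $C\zeta nm\log(C/s)$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

Take $W$ from Lemma 3.4(i), with Lipschitz constant $L_1$. Conditionally, the process $A\mapsto\langle W,A\rangle$ has sub-Gaussian increments for the metric $L_1\|\cdot\|_2/\sqrt{nm}$. By Dudley's inequality, its supremum over the class is whp at most
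$$
CL_1K\int_0^{C\sqrt\zeta}\sqrt{\zeta\log(C/s)}\,ds\le CL_1K\zeta\sqrt{\log(1/\zeta)}\le CL_1/\sqrt t .
$$
This holds simultaneously for the finitely many possible $t$. Since $|W_{ij}|\le1$, (E.1) gives $\langle W,M\rangle\le C(1+L_1)/\sqrt{t_0}$.

Entrywise, we have
$$
\rho(Y-\hat T)\ge W\,(Y-[\hat T]_K)+\tau_0(|\hat T|-K)_+-2(|Y|-K)_+ .
$$
Also $\lambda|\hat\Gamma|_*\ge\lambda|\Gamma_K|_*\ge\langle W,X\Gamma_K\rangle$. Adding these bounds gives
$$
\tau_0\big\|(|\hat T|-2^{t_1})_+\big\|_1\le\big\{\min L-\langle W,Y\rangle\big\}+\langle W,M\rangle+2\big\|(|Y|-2^{t_0})_+\big\|_1 .
$$
The first term on the right is at most $\delta+o_P(1)$, where $\delta$ is the tolerance in Lemma 3.4(i). Once $\delta$ is fixed, the other two terms are as small as we wish for large $t_0$. ∎
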